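# Depth 2 Approximation of Lipschitz Functions: How Much Symmetry Is Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Safran, Eldan and Shamir showed that depth 2 networks of width $\exp(O(\epsilon^{-9}\log(d/\epsilon)))$ approximate every 1-Lipschitz radial function on the unit ball of $\mathbb R^d$ to uniform accuracy $\epsilon$. The exponent 9 was later reduced to 5. We strengthen this theorem in two directions. First, rotation invariance can be replaced by invariance under permutations of the coordinates. Every such 1-Lipschitz function is approximated to any fixed accuracy with width $d^{O(\log\log d)}$, and this is optimal for ReLU networks, even with unrestricted weights. Second, for radial functions the width is linear in the dimension: $d\cdot\mathrm{poly}(1/\epsilon)\,e^{\pi^2/(8\epsilon)}$ ReLU neurons suffice, and no choice of activation improves the constant $\pi^2/8$. We also determine exactly which radial profiles can be approximated with width $\mathrm{poly}(d,1/\epsilon)$.

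## 1 Introduction

Eldan and Shamir (2016) and Daniely (2017) exhibited functions on $\mathbb R^d$ that are easy for depth 3 networks, but require exponential width at depth 2. Their examples are essentially radial, and oscillate faster as $d$ grows. Safran, Eldan and Shamir (2019, Thm. 1) proved that the oscillation is needed: a 1-Lipschitz radial function on the unit ball $B_d$ can be uniformly $\epsilon$-approximated at depth 2 with width $\exp(O(\epsilon^{-9}\log(d/\epsilon)))$. The best subsequent bound we know of is $\exp(O(\epsilon^{-5}\log(d/\epsilon)))$, due to Venturi et al. (2022, Cor. 13).

Some structural assumption on the target is necessary. Safran, Reichman and Valiant (2025) obtained an exponential separation at constant accuracy for a non-radial Lipschitz function, under a bound on the weights. The positive results for general Lipschitz targets concern mean squared error under product distributions (Hsu et al., 2021; Zhu and Ren, 2027). Radiality, however, is a very strong assumption, since it leaves a function of one variable. We therefore ask:

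> *Does the theorem survive under a much weaker symmetry? And what is the right width in the radial case itself?*

Call $f$ *symmetric* if permuting the coordinates of $x$ does not change $f(x)$. Lipschitz symmetric functions are arbitrary Lipschitz functions of the sorted input, so they still have $d$ degrees of freedom. Lu et al. (2025) approximate symmetric functions without the curse of dimensionality, but use deep networks and assume mixed smoothness.

**Our Results.** We prove the following for 1-Lipschitz targets and uniform approximation on $B_d$ by depth 2 ReLU networks.

| Target | Sufficient width | Necessary width in the worst case |
|---|---|---|
| Symmetric, fixed $\epsilon\le 1/20$ | $d^{O(\log\log d)}$ (Thm. 1) | $d^{\Omega(\log\log d)}$ (Thm. 3) |
| Radial | $d\,\mathrm{poly}(1/\epsilon)\,e^{\pi^2/(8\epsilon)}$ (Thm. 2) | $\max\{d,\ e^{\pi^2/(8\epsilon)-O(1/\sqrt\epsilon)}\}$ for $d\ge\mathrm{poly}(1/\epsilon)$ (Thm. 4) |

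Neither lower bound restricts the weights. By the first row, no symmetric target can give an exponential depth separation when the Lipschitz constant, accuracy and radius are fixed. By the second, the accuracy need not appear in the exponent of $d$ at all. The radial bounds come from a description of the width needed for each individual profile, in terms of a Hardy space norm.

Several ingredients have earlier sources. Sampling neurons from an integral representation goes back to Barron (1993), and Safran et al. (2019) apply it to rotation invariant weights. Grouping coordinates by magnitude is standard in work on streaming and symmetric norms (Indyk and Woodruff, 2005; Andoni et al., 2017). Bortolotto et al. (2026) study radial averages of ridge functions through Hermite expansions. Both of our devices for handling unrestricted weights appear, in other settings, in Zhu and Ren (2027): summation by parts along a generic line, and a comparison of trace with rank. They also report a research note of the SOTA Project, which we have not seen, on unrestricted weights for radial targets under the Gaussian measure.

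Two gaps remain. We do not know the optimal dependence on $\epsilon$ for symmetric targets. For radial targets, we prove that the linear and the exponential factor are each necessary, but not that their product is.

## 2 Main Results

Throughout, $d\ge2$, target accuracies lie in $(0,1/2)$, and $C,c>0$ are universal constants whose values may change. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum on $B_d$. Let $W_\sigma(f,\epsilon)$ be the least $n\ge1$ for which some network
$$N(x)=b_0+\sum_{i=1}^n v_i\,\sigma(w_i^\top x+b_i)$$
satisfies $\|N-f\|_\infty\le\epsilon$. For the ReLU $\sigma(t)=[t]_+$ we write $W(f,\epsilon)$. By adjusting $b_0$, we always assume $f(0)=0$.

### 2.1 Approximating Symmetric Functions with Width $d^{O(\log\log d)}$ Networks

We allow the same activations as Eldan and Shamir (2016) and Safran et al. (2019). These include the ReLU and the usual sigmoids.

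**Assumption 1.** There is $c_\sigma\ge1$ such that every $L$-Lipschitz function on $\mathbb R$ that is constant on either side of $[-R,R]$ can be uniformly approximated on $\mathbb R$, to any accuracy $\delta$, by a depth 2 $\sigma$ network of width at most $c_\sigma RL/\delta$.

**Theorem 1.** *Let $\sigma$ satisfy Assumption 1, and let $f:B_d\to\mathbb R$ be symmetric and 1-Lipschitz. With $\Lambda=\log(d/\epsilon)$,*
$$W_\sigma(f,\epsilon)\le c_\sigma\exp\big(C\epsilon^{-3}\Lambda\log(\Lambda/\epsilon)\big).$$

The proof has four steps:

- Up to a small error, $f(x)$ is determined by $O(\Lambda/\epsilon)$ statistics, which record how $\|x\|^2$ is divided among coordinates of different sizes (Lemma 2).
- It is then close to a polynomial of degree $O(\Lambda/\epsilon^3)$ in these statistics (Lemma 3).
- Each statistic is a combination of logarithms of four characteristic functions, with coefficients independent of $d$ (Lemma 4). This avoids paying a factor $d$ for each degree of the polynomial.
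- Expanding the logarithms gives a Fourier representation, from which we sample neurons (Lemma 1).

### 2.2 Approximating Radial Functions with Width $O(d)$ Networks

A *profile* is a 1-Lipschitz function $\varphi:[0,1]\to\mathbb R$ with $\varphi(0)=0$. For any $\epsilon>0$, define
$$H(\varphi,\epsilon)=1+\inf\Big\{\sum_{k\ge0}a_k^2\ :\ a_k\in\mathbb R,\ \ \sup_{0<r\le1}\Big|\sum_{k\ge0}a_k(1-r^2)^k-\varphi(r)\Big|\le\epsilon\Big\}.$$
This quantity does not involve the dimension.

**Theorem 2.** *Let $\varphi$ be a profile, $f(x)=\varphi(\|x\|)$ and $H=H(\varphi,\epsilon)$. Then $H\le5e^{\pi^2/(8\epsilon)}$, and for $0<\delta\le1/2$,*
$$W(f,\epsilon+\delta)\le Cd\,\delta^{-6}H\log^2(H/\delta).$$
*In particular,*
$$W(f,\epsilon)\le Cd\,\epsilon^{-14}e^{\pi^2/(8\epsilon)}.$$
*For every $\sigma$ satisfying Assumption 1, $W_\sigma(f,\epsilon)\le c_\sigma d\,e^{C/\epsilon}$.*

### 2.3 Impossibility of Approximating with Narrower Networks

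The factor $\log\log d$ in Thm. 1 cannot be removed.

**Theorem 3.** *For every $d\ge C$ there is a symmetric 1-Lipschitz function $f$ with $W(f,1/20)\ge d^{\,c\log\log d}$.*

The factor $d$ in Thm. 2 is needed already for $f(x)=\|x\|$, because a network with fewer than $d$ neurons is constant along some diameter of $B_d$. The factor $H$ is needed for every profile, even if each neuron has its own activation.

**Theorem 4.** *Let $\varphi$ be a profile. Suppose that $N(x)=b_0+\sum_{i=1}^n\psi_i(w_i^\top x)$ approximates $\varphi(\|x\|)$ within $\epsilon$ on $B_d$, where $n\ge1$ and the $\psi_i$ are measurable and locally bounded.*

1. *If $0<\delta\le1/2$ and $d\ge C\delta^{-6}$, then $n\ge H(\varphi,\epsilon+\delta)/21$.*
2. *For each $\epsilon$ there is a profile for which $d\ge C\epsilon^{-12}$ forces $n\ge\exp\big(\frac{\pi^2}{8\epsilon}-\frac C{\sqrt\epsilon}\big)$.*

Safran et al. (2019) showed that each even monomial $\|x\|^{2k}$ admits width polynomial in both $d$ and $1/\epsilon$. We can now identify all profiles with this property.

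**Corollary 1.** *A fixed profile $\varphi$ satisfies $W(\varphi(\|\cdot\|),\epsilon)\le\mathrm{poly}(d,1/\epsilon)$ for all $d,\epsilon$ if and only if $u\mapsto\varphi(\operatorname{sech}u)$ extends to a bounded holomorphic function on some strip $|\operatorname{Im}u|<a$. In that case, width $d\cdot\mathrm{poly}(1/\epsilon)$ suffices.*

## 3 Proofs

### 3.1 Proof of Thm. 1

Both upper bounds use the following sampling lemma for the ramp $\kappa(t)=[t]_+-[t-1]_+$.

**Lemma 1.** *Let $g(x)=b_0+\mathbb E[v\,\kappa(w^\top x+b)]$, where $(v,w,b)$ is random and $|v|\le U$. Suppose that $\mathbb E[v^2\kappa(w^\top x+b)^2]\le V$ on $B_d$, with $1\le V\le U^2$. Then for $0<\delta<1$,*
$$W(g,\delta)\le Cd\,(V\delta^{-2}+U\delta^{-1})\log(2U).$$
*Under Assumption 1, $W_\sigma(g,2\delta)$ is at most $c_\sigma U/\delta$ times this bound.*

*Proof.* The functions $(w,b)\mapsto\kappa(w^\top x+b)$ arise by applying a monotone map to elements of a vector space of dimension $d+1$. They therefore form a VC-subgraph class of index $O(d)$, with covering numbers at most $(C/t)^{Cd}$ at radius $t<1$ in $L_2$ of any probability measure (van der Vaart and Wellner, 1996, Sec. 2.6). After multiplication by $v$, the same bound holds at radius $tU$.

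For a class with these covering numbers, envelope $U$ and second moments at most $V$, the expected uniform deviation of an $n$-sample mean is at most
$$C\big(\sqrt{dVL/n}+dUL/n\big),\qquad L=\log(CU/\sqrt V)$$
(Chernozhukov et al., 2014, Cor. 5.1). Each ramp uses two ReLUs, which proves the first claim. For the second, approximate each ramp within $\delta/U$ using Assumption 1. ∎

Set $\eta=\epsilon/10$. Let $T$ consist of the numbers $\pm(1+\eta)^{-l}$, from $l=0$ up to the first $l$ with $(1+\eta)^{-l}\le\eta/\sqrt d$. Then $m:=|T|\le C\Lambda/\epsilon$.

Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For $t\in T\cup\{0\}$, let $t^-<t<t^+$ be its neighbors in $T\cup\{0,\pm(1+\eta)\}$, and put
$$\chi_t(s)=\theta\Big(\frac{s-t^-}{t-t^-}\Big)-\theta\Big(\frac{s-t}{t^+-t}\Big).$$
On $[-1,1]$ these functions are nonnegative and sum to 1, and $\chi_t(s)\ne0$ implies $|s-t|\le\max\{\eta|s|,\eta/\sqrt d\}$. Our statistics are
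$$p_t(x)=t^2\sum_{i=1}^d\chi_t(x_i),\qquad p(x)=(p_t(x))_{t\in T},\qquad y(x)=\big(\sqrt{p_t(x)}\big)_{t\in T}.$$

**Lemma 2.** *For $x,x'\in B_d$, we have $\|y(x)\|\le2$ and*
$$|f(x)-f(x')|\le4\eta+\tfrac2\eta\|y(x)-y(x')\|.$$

*Proof.* Let $D$ be the quadratic Wasserstein distance between measures of mass $d$ on $\mathbb R$. Put
$$\nu_x=\sum_i\delta_{x_i},\qquad \tilde\nu_x=\sum_i\sum_{t\in T\cup\{0\}}\chi_t(x_i)\,\delta_t.$$
By Birkhoff's theorem, $D(\nu_x,\nu_{x'})$ is the least distance from $x$ to a permutation of $x'$. It is therefore at least $|f(x)-f(x')|$.

The coupling implicit in the definition of $\tilde\nu_x$ gives $D(\nu_x,\tilde\nu_x)^2\le\sum_i(\eta^2x_i^2+\eta^2/d)\le2\eta^2$. In particular, $\|y(x)\|=D(\tilde\nu_x,d\delta_0)\le2$.

To couple $\tilde\nu_x$ with $\tilde\nu_{x'}$, leave their common mass in place and couple the rest arbitrarily. Since $(s-t)^2\le2s^2+2t^2$,
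$$D(\tilde\nu_x,\tilde\nu_{x'})^2\le2\|p(x)-p(x')\|_1\le8\|y(x)-y(x')\|,$$
where the last step is Cauchy–Schwarz. The triangle inequality and $\sqrt{8a}\le\eta+2a/\eta$ finish the proof. ∎

**Lemma 3.** *For some $K\le Cm/\eta^2$, there is a polynomial $P$ of degree at most $K$ with $\|P\circ p-f\|_\infty\le6\eta$. The absolute values of its coefficients sum to at most $(em)^K$.*

*Proof.* For $y\in\mathbb R^m$, let $|y|$ be the vector of absolute values, and define
$$\Phi(y)=\min\Big\{1,\ \inf_{x\in B_d}\Big(f(x)+\tfrac2\eta\big\||y|-y(x)\big\|\Big)\Big\}.$$
This function is $(2/\eta)$-Lipschitz, even in each variable, and bounded by 1 in modulus. By Lemma 2, $|\Phi(y(x))-f(x)|\le4\eta$.

Let $\xi\in\mathbb R^m$ have independent coordinates with density proportional to $(\sin(s/4)/s)^4$. This density has finite variance and spectrum in $[-1,1]$. For $\tau=C\sqrt m/\eta^2$, the function $\Phi_\tau(y)=\mathbb E\,\Phi(y+\xi/\tau)$ is thus within $\eta$ of $\Phi$ and has spectrum in $[-\tau,\tau]^m$. Bernstein's inequality gives $|\partial^\beta\Phi_\tau|\le\tau^{|\beta|}$ for every multi-index $\beta$.

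Take $K=\lceil4e\tau\sqrt m\rceil$. On $\|y\|\le2$, the Taylor polynomial of $\Phi_\tau$ at 0 of degree $K-1$ has error at most
$$\frac{(\tau\|y\|_1)^K}{K!}\le\Big(\frac{2e\tau\sqrt m}K\Big)^K\le2^{-K}\le\eta.$$
It is even in each variable, so it is a polynomial $P$ in the $y_t^2$. Its coefficient sum is at most $\sum_{k<K}(\tau m)^k/k!\le m^Ke^\tau\le(em)^K$. ∎

**Lemma 4.** *Let $\lambda=c\eta^4$, with $c$ small enough. For each $t\in T$ there are characteristic functions $\phi_{t,a}(x)=\mathbb E\,e^{\mathrm i\omega_{t,a}^\top x}$, $0\le a\le3$, with $\mathbb E\,\omega_{t,a}=0$ and $\mathbb E\|\omega_{t,a}\|^2\le d$, such that on $B_d$*
$$|\phi_{t,a}-1|\le\tfrac14,\qquad p_t=\lambda^{-1}\sum_{a=0}^3\mathrm i^a\log\phi_{t,a}.$$

*Proof.* The function $h(s)=\chi_t(ts)$ is smooth, is supported in $[0,2]$, and satisfies $|h^{(4)}|\le C\eta^{-4}$. Hence $h(s)=\int e^{\mathrm i\xi s}\hat h(\xi)\,d\xi$, with $|\hat h(\xi)|\le C\min\{1,(\eta\xi)^{-4}\}$. We may thus arrange that $\lambda\int\xi^2|\hat h|\le1/4$.

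Write $\hat h=\sum_a\mathrm i^ak_a$ with $0\le k_a\le|\hat h|$, and set
$$\Psi_a(x)=\lambda t^2\sum_{j=1}^d\int\Big(e^{\mathrm i\xi x_j/t}-1-\frac{\mathrm i\xi x_j}t\Big)k_a(\xi)\,d\xi.$$
Since $h(0)=h'(0)=0$, we have $\sum_a\mathrm i^a\Psi_a=\lambda p_t$.

The function $\phi_{t,a}=e^{\Psi_a}$ is the characteristic function of a vector with independent centered compound Poisson coordinates, each of variance $\lambda\int\xi^2k_a\le1/4$. Finally, $|e^{\mathrm iu}-1-\mathrm iu|\le u^2/2$ gives $|\Psi_a(x)|\le\|x\|^2/8$. So on $B_d$, $|\phi_{t,a}-1|\le1/4$ and $\Psi_a$ is the principal logarithm of $\phi_{t,a}$. ∎

*Proof of Thm. 1.* Substitute $\lambda^{-1}\sum_a\mathrm i^a\log(1+\zeta_{t,a})$ for the $t$-th variable of $P$. This gives a power series $\sum_\beta G_\beta\zeta^\beta$, which equals $P(p(x))$ at $\zeta_{t,a}=\phi_{t,a}(x)-1$.

The norm $\sum_\beta|G_\beta|2^{-|\beta|}$ on power series is submultiplicative, and $\log(1+\zeta)$ has norm $\log2<1$. Therefore
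$$\sum_\beta|G_\beta|2^{-|\beta|}\le A:=(4em/\lambda)^K.$$
Discard the terms of degree greater than $J=\lceil\log_2(A/\eta)\rceil$. Since $|\zeta_{t,a}|\le1/4$, the error is at most $2^{-J}A\le\eta$.

Expand the remaining terms into products of the $\phi_{t,a}$. The coefficients have absolute sum at most $4^JA$. Each product is the characteristic function of a vector $\omega$ with $\mathbb E\|\omega\|^2\le Jd$. Taking real parts, we obtain a finite positive measure $\mu$ such that
$$g(x)=\int\cos(\omega^\top x+\vartheta)\,d\mu(\omega,\vartheta)$$
satisfies $\|g-f\|_\infty\le7\eta$, and $\int\|\omega\|\,d\mu\le M:=4^JA\sqrt{Jd}$.

For $\omega\ne0$, $u=\omega/\|\omega\|$ and $x\in B_d$,
$$\cos(\omega^\top x+\vartheta)=\cos(\vartheta-\|\omega\|)-\|\omega\|\int_{-1}^1\sin(\|\omega\|b+\vartheta)\,\mathbf 1\{u^\top x>b\}\,db.$$
Replacing the indicator by $\kappa(M(u^\top x-b)/\eta)$ changes $g$ by at most $\eta$. Now draw $(\omega,\vartheta)$ proportionally to $\|\omega\|\,d\mu$, and $b$ uniformly from $[-1,1]$. Lemma 1 applies with $U=2M$, $V=U^2$ and $\delta=\eta$.

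We obtain a $\sigma$ network with error at most $10\eta=\epsilon$ and width at most $c_\sigma(dA/\eta)^C$. Since $\log A\le C\epsilon^{-3}\Lambda\log(\Lambda/\epsilon)$, the theorem follows. ∎

### 3.2 Proof of Thm. 2

We first bound $H$. This is where the constant $\pi^2/8$ arises.

**Lemma 5.** *For every profile and every $\epsilon>0$, $H(\varphi,\epsilon)\le5e^{\pi^2/(8\epsilon)}$.*

*Proof.* We may assume $\epsilon<1$. The function $\Phi(u)=\varphi(\operatorname{sech}u)$ is even and bounded by 1. It is $\frac12$-Lipschitz, because $|\operatorname{sech}u\tanh u|\le\frac12$.

The Favard–Akhiezer–Krein theorem states that a bounded $L$-Lipschitz function on $\mathbb R$ is uniformly within $\pi L/(2\tau)$ of an entire function of exponential type at most $\tau$ (Akhiezer, 1956, Ch. V). Take $\tau=\pi/(4\epsilon)$, and let $G$ be the resulting $\epsilon$-approximation of $\Phi$. By symmetrizing, we may take $G$ even, and real on $\mathbb R$. Since $|G|\le2$ on $\mathbb R$, the Phragmén–Lindelöf principle gives $|G(u)|\le2e^{\tau|\operatorname{Im}u|}$.

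The odd function $\operatorname{artanh}$ maps the unit disc onto the strip $|\operatorname{Im}u|<\pi/4$. Hence $F(z)=G(\operatorname{artanh}\sqrt z)$ is holomorphic in the disc and bounded by $2e^{\pi\tau/4}$. The squares of its Taylor coefficients sum to at most $4e^{\pi\tau/2}=4e^{\pi^2/(8\epsilon)}$. Finally, $F(1-r^2)=G(u)$ when $r=\operatorname{sech}u$. ∎

We will repeatedly use the following dilation. If $\rho=1-\delta^2$ and $r\in[0,1]$, then
$$\rho(1-r^2)=1-\tilde r^2\quad\text{for some }\tilde r\in[\delta,1]\text{ with }|\tilde r-r|\le\delta.\tag{1}$$

*Proof of Thm. 2.* Let $h_k$ be the orthonormal Hermite polynomials and let $Z\sim\mathcal N(0,1)$. Comparing coefficients in $\mathbb E\,e^{trZ-t^2/2}=e^{t^2(r^2-1)/2}$ gives
$$\mathbb E\,h_{2k}(rZ)=c_k(r^2-1)^k,\qquad c_k^2=4^{-k}\binom{2k}k\ge\frac1{k+1}.$$
Choose coefficients $a_k$ that are admissible in the definition of $H$ and have $\sum a_k^2\le H$. By (1), for large enough $k_0$ the even polynomial
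$$\psi=\sum_{k\le k_0}(-\rho)^ka_kc_k^{-1}h_{2k}$$
satisfies $|\mathbb E\,\psi(rZ)-\varphi(r)|\le\epsilon+2\delta$ on $[0,1]$. Moreover,
$$\mathbb E\,\psi'(Z)^2\le\sum_k2k(k+1)\rho^{2k}a_k^2\le CH\delta^{-4}.$$

Put $q=2\psi'$ and $Q(b)=\mathbb P(Z>b)$. Since $Q(b)\le e^{-b^2/2}$ for $b\ge0$, we have $\int_0^\infty q^2Q\le S:=CH\delta^{-4}$. For $w\sim\mathcal N(0,I_d)$ and $x\in B_d$,
$$\mathbb E\,\psi(w^\top x)=\psi(0)+\int_0^\infty q(b)\,\mathbb P(w^\top x>b)\,db,\qquad\mathbb P(w^\top x>b)\le Q(b).$$

We modify this integral in three ways, each costing at most $\delta$. Let $M=S/\delta$ and $R=C\sqrt{\log M}$.

- Set $q$ to zero where $|q|>M$. The error is at most $S/M$.
- Set $q$ to zero for $b>R$. The error is at most $(S\int_R^\infty Q)^{1/2}$.
- Replace $\mathbf 1\{w^\top x>b\}$ by the smaller quantity $\kappa(M(w^\top x-b)/\delta)$. The two differ only for $b$ in an interval of length $\delta/M$.

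Take $b$ uniform in $[0,R]$ and $v=Rq(b)$. Lemma 1 applies with $U=RM$ and $V=RS$. It gives a ReLU network with error at most $\epsilon+6\delta$ and width at most $CdRS\delta^{-2}\log(2RM)$. Rescaling $\delta$ proves the bound in terms of $H$.

For the remaining claims, use accuracy $\epsilon-\epsilon^2$ and $\delta=\epsilon^2$, together with Lemma 5 and $1/(\epsilon-\epsilon^2)\le1/\epsilon+2$. For general $\sigma$, the extra factor in Lemma 1 is at most $c_\sigma e^{C/\epsilon}$. ∎

### 3.3 Proof of Thm. 3

We construct a signed measure that correlates with a symmetric Lipschitz function, but has a very small Fourier transform. We then show that a bounded ReLU network of small width cannot correlate with such a measure.

**Lemma 6.** *For $d\ge C$ there are a symmetric 1-Lipschitz $f$ with $|f|\le1/16$, and a signed measure $\nu$ on $\frac34B_d$ of total variation at most 1, such that:*

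1. *$\int f\,d\nu\ge\frac1{16}-\frac1{200}$;*
2. *$\nu$ annihilates affine functions;*
3. *for every unit vector $w$, the image of $|\nu|$ under $x\mapsto w^\top x$ has density at most $d$;*
4. *$|\int e^{\mathrm i\omega^\top x}d\nu(x)|\le\eta:=d^{-c\log\log d}$ for every $\omega$.*

*Proof.* Let $m$ be the largest power of two with $2^{24m}\le d$, so that $m=\Theta(\log d)$. For $z=(z_0,\dots,z_{m-1})\in\{0,1\}^m$, define
$$l_j=m+2j+z_j,\quad a_j=\frac1{4m}\quad(j<m),\qquad l_m=3m,\quad a_m=\frac14.$$
The numbers $n_j=a_j4^{l_j}$ are integers with sum at most $d^{1/4}/2$. Let $O_z$ be the set of vectors that have exactly $n_j$ coordinates of modulus $2^{-l_j}$ for each $j\le m$, and no other nonzero coordinates. These vectors have norm $1/\sqrt2$.

*The target.* By greedy selection and Hoeffding's inequality, there is a code $\mathcal C\subset\{0,1\}^m$ with Hamming distances at least $m/4$ and size at least $e^{m/8}$. Let $k=\lfloor m/100\rfloor$. There are at most $(100e)^{m/100}<|\mathcal C|$ multilinear monomials of degree at most $k$. So some real vector $(c_z)_{z\in\mathcal C}$ with $\sum|c_z|=1$ is orthogonal to all of them.

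If $z_j\ne z'_j$, then $2^{-l_j(z)}$ differs by at least half its value from every coordinate modulus that occurs in $O_{z'}$. Distinct codewords thus satisfy
$$\operatorname{dist}(O_z,O_{z'})^2\ge\frac14\cdot\frac m4\cdot\frac1{4m}=\frac1{64}.$$
It follows that at most one summand of
$$f(x)=\sum_{z\in\mathcal C}\operatorname{sign}(c_z)\Big[\frac1{16}-\operatorname{dist}(x,O_z)\Big]_+$$
is nonzero at any point. Hence $f$ is 1-Lipschitz, and it is symmetric by construction.

*The measure.* Define a random vector $X_z$ as follows. Start from $Z/d$, where $Z\sim\mathcal N(0,I_d)$. For each $j\le m$, add a Poisson$(n_j)$ number of spikes $\pm2^{-l_j}e_I$. All signs and positions $I$ are uniform, and all choices are independent. Consider three events.

- Each Poisson count is within $n_j/m$ of its mean. This fails with probability at most $2(m+1)\exp(-4^m/(12m^3))$.
- Fewer than $m$ spikes land on a coordinate already used. Given the first event there are at most $d^{1/4}$ spikes, so this fails with probability at most $(d^{1/4})^m(d^{-3/4})^m=d^{-m/2}$.
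- $\|Z\|\le2\sqrt d$. This fails with probability at most $e^{-d/2}$.

When all three hold, we reach $O_z$ by removing the noise, moving colliding spikes to unused coordinates, and correcting the counts. The total displacement is at most $2d^{-1/2}+2m2^{-m}+m^{-1/2}$. For large $d$, therefore,
$$\mathbb P\big(\operatorname{dist}(X_z,O_z)>1/200\big)\le e^{-m^2}.$$

Let $\mu_z$ be the law of $X_z$ conditioned on $\operatorname{dist}(X_z,O_z)\le1/200$, and let $\nu=\sum c_z\mu_z$. The support condition and item 1 are immediate. Item 2 holds because each $\mu_z$ is even and $\sum c_z=0$. Item 3 holds because $w^\top X_z$ has density at most $d/\sqrt{2\pi}$, and conditioning at most doubles it.

*The Fourier transform.* Fix $\omega$, and put
$$A_l=\frac{4^l}d\sum_{i=1}^d\big(1-\cos(2^{-l}\omega_i)\big).$$
The characteristic function of $X_z$ at $\omega$ is
$$\phi_z=\exp\Big(-\frac{\|\omega\|^2}{2d^2}-\sum_{j\le m}a_jA_{l_j}\Big).$$
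Since $1-\cos2u\le4(1-\cos u)$, the sequence $A_l$ is nondecreasing. So the numbers $b_j=(A_{m+2j+1}-A_{m+2j})/4$, $j<m$, are nonnegative and sum to at most $A_{3m}/4$. Consequently,
$$\phi_z=\phi_0\prod_{j<m}\Big(1-z_j(1-e^{-b_j/m})\Big),\qquad 0<\phi_0\le e^{-A_{3m}/4}\le\prod_{j<m}e^{-b_j}.$$
The coefficient of $\prod_{j\in S}z_j$ in this polynomial has modulus at most $\prod_{j\in S}(b_je^{-b_j}/m)\le(em)^{-|S|}$. The vector $(c_z)$ annihilates the terms with $|S|\le k$, so
$$\Big|\sum_zc_z\phi_z\Big|\le\sum_{l>k}\binom ml(em)^{-l}\le\frac1{k!}.$$
Conditioning adds at most $2e^{-m^2}$. Since $k=\Theta(\log d)$, item 4 follows. ∎

The next lemma is a uniform-norm version of the line argument of Zhu and Ren (2027, Sec. 2.1).

**Lemma 7.** *With $\nu$ and $\eta$ as above, every depth 2 ReLU network $N$ of width $n$ satisfies*
$$\Big|\int N\,d\nu\Big|\le Cd^2n^5\eta^{1/3}\|N\|_\infty.$$

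*Proof.* For $q=(w,b)\in\mathbb R^{d+1}$, let $R(q)=\int|w^\top x-b|\,d\nu(x)$. This function is even and positively homogeneous. It vanishes when $|b|\ge\frac34\|w\|$.

When $\|w\|=1$ and $|b|\le1$, its partial derivatives are $\int u(x)\operatorname{sign}(w^\top x-b)\,d\nu$, with $u(x)=x_i$ or $u(x)=-1$. On $B_d$, each such $u$ is a trigonometric series with absolute coefficient sum at most $C$ (use a triangle wave). The order $J$ Fourier sum of the sign function on $(-\pi,\pi)$ has absolute coefficient sum at most $CJ$ and $L_2$ error at most $CJ^{-1/2}$.

By items 3 and 4, each partial derivative is at most $C(J\eta+\sqrt{d/J})$ in modulus. Taking $J=\lceil\eta^{-2/3}\rceil$ shows that $R$ is $L$-Lipschitz with $L=Cd\eta^{1/3}$. Also $|R(q)|\le L\|w\|$, since $R(0,b)=0$.

Write $N$ as an affine function plus at most $n$ terms $v_j|w_j^\top x-b_j|$, with $\|w_j\|=1$ and distinct hyperplanes. With $q_j=(w_j,b_j)$, we have $\int N\,d\nu=\sum_jv_jR(q_j)$. We localize $R$ by setting
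$$\theta_k(w)=\Big[\frac{|w_k^\top w|}{\|w\|}-0.9\Big]_+,\qquad R_k(q)=R(q)\,\frac{\theta_k(w)}{\max\{0.1,\sum_l\theta_l(w)\}},$$
and $R_k(0,b)=0$. The last fraction lies in $[0,1]$, and its gradient has norm at most $Cn/\|w\|$. Hence $R_k$ is $CnL$-Lipschitz. Moreover, $\sum_kR_k(q_j)=R(q_j)$ for every $j$.

Fix $k$. Indices with $w_j\perp w_k$ have $R_k(q_j)=0$. For the other indices, put
$$\tilde q_j=(\tilde w_j,\tilde b_j)=\frac{q_j}{w_j^\top w_k},\qquad\tilde v_j=v_j|w_j^\top w_k|,$$
so that $v_jR_k(q_j)=\tilde v_jR_k(\tilde q_j)$. For $\|y\|\le0.01$, the function $g(t)=N(y+tw_k)$ is an affine function plus $\sum_j\tilde v_j|t-t_j|$, where $t_j=\tilde b_j-\tilde w_j^\top y$. We can choose $y$ so that
$$|t_i-t_j|\ge\frac{\|\tilde q_i-\tilde q_j\|}{400dn^2}\qquad\text{for all }i,j.\tag{2}$$
Indeed, draw $y$ uniformly from the centered cube of half-side $1/(100\sqrt d)$. If $\|\tilde w_i-\tilde w_j\|\le\|\tilde q_i-\tilde q_j\|/2$, then (2) always holds for this pair. Otherwise, some coordinate of $\tilde w_i-\tilde w_j$ exceeds $\|\tilde q_i-\tilde q_j\|/(2\sqrt d)$ in modulus, and the pair violates (2) with probability at most $1/(2n^2)$. A union bound gives the required $y$.

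Let $\tau_0<\dots<\tau_{r+1}$ list the points $\pm0.9$ and the $t_j$ between them. On this list, define $h(t_j)=R_k(\tilde q_j)$ and $h(\pm0.9)=0$. Whenever $R_k(\tilde q_j)\ne0$, we have $\|\tilde w_j\|\le1/0.9$, and hence $|t_j|\le0.76/0.9<0.85$ and $|R_k(\tilde q_j)|\le2L$. Together with (2), this shows that $h$ is $L'$-Lipschitz with $L'=Cdn^3L$.

Let $s_i$ be the slope of $g$ on $(\tau_i,\tau_{i+1})$. The slope jumps by $2\tilde v_j$ at $t_j$, so summation by parts gives
$$2\Big|\sum_jv_jR_k(q_j)\Big|=\Big|\sum_{i=0}^rs_i\big(h(\tau_i)-h(\tau_{i+1})\big)\Big|\le L'\sum_{i=0}^r|g(\tau_{i+1})-g(\tau_i)|.$$
The right side is at most $2(n+1)L'\|N\|_\infty$. Summing over $k$ proves the lemma. ∎

*Proof of Thm. 3.* Take $f$ from Lemma 6. If $\|N-f\|_\infty\le1/20$, then $\|N\|_\infty\le1$ and
$$\int N\,d\nu\ge\frac1{16}-\frac1{200}-\frac1{20}=\frac3{400}.$$
Lemma 7 gives $n^5\ge cd^{-2}\eta^{-1/3}$, so $n\ge d^{\,c\log\log d}$ for large $d$. ∎

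### 3.4 Proof of Thm. 4

*Proof of part 1.* By rescaling $\delta$, it suffices to show that $H(\varphi,\epsilon+C\delta)\le21n$. By Lemma 5, we may assume $n\le e^{2/\delta}$. Set
$$K=\lceil\delta^{-2}\log(4\sqrt n/\delta^3)\rceil\le C\delta^{-3},\qquad R=(1+\delta)\sqrt d.$$
Let $M(y)=N(y/R)\mathbf 1\{\|y\|\le R\}$, so that $|M|\le2$. Let $\gamma_s$ be the density of $\mathcal N(0,sI_d)$, and put $J(s)=\int M\gamma_s$ for $s\in[\delta^2,1]$. A standard Gaussian vector $Z$ satisfies $\mathbb E\big|\|Z\|-\sqrt d\big|\le C$ and $\mathbb P(\|Z\|>\sqrt d+t)\le e^{-t^2/2}$. Hence
$$|J(s)-\varphi(\sqrt s)|\le\epsilon+C\delta.\tag{3}$$
We will show that the Taylor polynomial of $J$ at 1 supplies the required coefficients.

For a Schwartz function $g$ and $1\le k\le K$, let $T_k[g]$ be the $d^k\times d^k$ matrix with entries $\int M\,\partial_{i_1}\cdots\partial_{i_k}\partial_{j_1}\cdots\partial_{j_k}g$. In terms of the orthonormal Hermite products $h_\beta$,
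$$\partial^\beta\gamma_s(y)=(-1)^{|\beta|}s^{-|\beta|/2}\sqrt{\beta!}\,h_\beta(y/\sqrt s)\,\gamma_s(y).$$
The heat equation and Bessel's inequality therefore give
$$J^{(k)}(s)=2^{-k}\operatorname{tr}T_k[\gamma_s],\qquad\sum_{k=1}^K\frac{s^{2k}}{(2k)!}\|T_k[\gamma_s]\|_F^2\le4.\tag{4}$$

If $g$ is supported in $RB_d$, then $T_k[g]$ has rank at most $n$. Indeed, a ridge function with direction $w$ integrates to zero against any derivative of $g$ that involves a direction orthogonal to $w$. Its contribution is thus a multiple of $w^{\otimes k}(w^{\otimes k})^\top$. Constants contribute zero.

To apply this to $\gamma_s$ we need a cutoff. Let $\chi$ be the indicator of the ball of radius $(1+3\delta/4)\sqrt d$, convolved $2K$ times with a smooth product mollifier supported in $[-\delta/(8K),\delta/(8K)]^d$. Then $\chi$ is supported in $RB_d$ and equals 1 up to radius $(1+\delta/2)\sqrt d$. Placing each derivative on a different mollifier gives $|\partial^\beta\chi|\le(CK/\delta)^{|\beta|}$ for $|\beta|\le2K$.

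By the Leibniz rule, Cauchy–Schwarz and the Gaussian tail bound, the moduli of the entries of $T_k[(1-\chi)\gamma_s]$ sum to at most
$$2(CKd/\delta)^{2K}e^{-\delta^2d/16}\le1.$$
Here we used $K\le C\delta^{-3}$, and $d\ge C\delta^{-6}$ with a large enough constant. A matrix $T$ of rank at most $n$ satisfies $|\operatorname{tr}T|\le\sqrt n\|T\|_F$. Applying this to $T_k[\chi\gamma_s]$ yields
$$|\operatorname{tr}T_k[\gamma_s]|\le\sqrt n\,\big(\|T_k[\gamma_s]\|_F+2\big).$$
Since $2^kk!\ge\sqrt{(2k)!}$, Eq. (4) now implies
$$\sum_{k=1}^K\Big(\frac{s^kJ^{(k)}(s)}{k!}\Big)^2\le16n\qquad(\delta^2\le s\le1).\tag{5}$$

Let $P$ be the Taylor polynomial of $J$ at 1 of degree $K-1$. By (5) and the integral form of the remainder, for $s\in[\delta^2,1]$,
$$|J(s)-P(s)|\le4\sqrt n\,K\int_s^1\Big(1-\frac st\Big)^{K-1}\frac{dt}t\le\frac{4\sqrt n\,(1-s)^K}s\le\delta.$$
Put $F(z)=P(1-(1-\delta^2)z)$. By (1) and (3), $|F(1-r^2)-\varphi(r)|\le\epsilon+C\delta$ on $[0,1]$. By (5) at $s=1$, the squares of the coefficients of $F$ sum to at most $4+16n$. Thus $H(\varphi,\epsilon+C\delta)\le21n$. ∎

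*Proof of part 2.* We may assume that $\epsilon$ is small. The function $-\operatorname{sech}'$ attains its maximum $1/2$ at the point $u_0>0$ with $\operatorname{sech}u_0=1/\sqrt2$. Hence $-\operatorname{sech}'(u)\ge\frac12-C(u-u_0)^2$ on $\mathbb R$.

Let $h=4\epsilon(1+C_1\sqrt\epsilon)$, with $C_1$ to be chosen, and let $u_j=u_0+jh$ for $j\in\mathbb Z$. Give $\varphi$ slope $(-1)^j$ on $[\operatorname{sech}u_{j+1},\operatorname{sech}u_j]$ whenever $u_j\ge0$, and slope 0 elsewhere. Then $\Phi=\varphi\circ\operatorname{sech}$ satisfies
$$(-1)^j\big(\Phi(u_j)-\Phi(u_{j+1})\big)\ge\frac h2\big(1-C(j^2+1)h^2\big)\qquad(j\in\mathbb Z).\tag{6}$$
For $u_j<0$, this holds because the left side is at least $-h/2$ and $|jh|\ge u_0$.

Let $H=H(\varphi,\epsilon+\epsilon^2)$, and take an admissible $F(z)=\sum a_kz^k$ with $\sum a_k^2\le H$. The function
$$G(u)=F\big((1-\epsilon^4)\tanh^2u\big)$$
is holomorphic near the strip $|\operatorname{Im}u|\le\pi/4$. By Cauchy–Schwarz, it is bounded on this strip by $\sqrt H/\epsilon^2$. By (1), it is within $\epsilon+2\epsilon^2$ of $\Phi$ on $\mathbb R$. Define
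$$D(u)=e^{-(u-u_0)^2/\sqrt\epsilon}\big(G(u)-G(u+h)\big),\qquad S=\sum_j(-1)^jD(u_j).$$

The weights $e^{-j^2h^2/\sqrt\epsilon}$ sum to at least 1. Once $h\le\epsilon^{1/4}$, the average of $(j^2+1)h^2$ under these weights is at most $C\sqrt\epsilon$, with $C$ independent of $C_1$. So for large $C_1$ and small $\epsilon$, Eq. (6) gives
$$S\ge\frac h2(1-C\sqrt\epsilon)-2\epsilon-4\epsilon^2\ge\epsilon^{3/2}.$$

On the other hand, by the residue theorem,
$$S=\frac1{2\mathrm ih}\oint\frac{D(u)}{\sin(\pi(u-u_0)/h)}\,du,$$
where the integral runs along the two boundary lines of the strip. On these lines the denominator has modulus at least $\sinh(\pi^2/(4h))$. Therefore
$$S\le C\epsilon^{-3}\sqrt H\,\exp\Big(\frac1{\sqrt\epsilon}-\frac{\pi^2}{4h}\Big).$$
Comparing the two bounds gives $\log H\ge\pi^2/(8\epsilon)-C/\sqrt\epsilon$. Part 1 with $\delta=\epsilon^2$ completes the proof. ∎

### 3.5 Proof of Corollary 1

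By Thms. 2 and 4 with $\delta=\epsilon$, polynomial width is equivalent to $H(\varphi,\epsilon)\le\mathrm{poly}(1/\epsilon)$, and the latter gives width linear in $d$. Let $\Phi=\varphi\circ\operatorname{sech}$.

Suppose that $H$ is polynomially bounded. The construction of $G$ in Sec. 3.4 then gives holomorphic functions $G_j$ that are bounded by $2^{O(j)}$ on $|\operatorname{Im}u|\le\pi/4$ and are within $2^{-j}$ of $\Phi$ on $\mathbb R$. By the three lines theorem, $|G_{j+1}-G_j|=O(2^{-j/2})$ on a fixed narrower strip. The $G_j$ thus converge there to a bounded holomorphic extension of $\Phi$.

Conversely, a bounded holomorphic function on $|\operatorname{Im}u|<a$ is approximated on $\mathbb R$ within $O(e^{-a\tau})$ by entire functions of exponential type $\tau$ (Akhiezer, 1956, Ch. V). We may then take $\tau=O(\log(1/\epsilon))$ in the proof of Lemma 5, which gives $H(\varphi,\epsilon)\le\mathrm{poly}(1/\epsilon)$. ∎
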